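\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\AV}{\mathrm{AV@R}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Defn}[Theorem]{Definition}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\newtheorem{Ass}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}

\begin{document}
\title[Superhedging prices with fewer observations than assets]
{Estimation of superhedging prices\\ with fewer observations than assets}
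\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many historical returns $N$ are needed to price a claim which can be hedged with $d$ assets. The price is either the capital required by a law-invariant coherent risk measure, or a superhedging price which is approximated by bounded martingale densities. Unless $d=o(N)$, the plugin estimator is in general inconsistent and no method finds a nearly optimal hedge. We show that the price can nevertheless be estimated. If portfolio returns have exponential tails and their second moments are known up to a constant factor, then an estimator which is consistent uniformly over distributions and payoffs exists if and only if $d\le N^{1+o(1)}$. For stretched exponential tails one exists when $d=O(N)$ but, for risk measures, not when $d\ge N\log^3N$. If nothing is known about second moments, $N\ge Cd$ is sufficient and $N\ge d$ is necessary. We also treat dynamic hedging over several periods.
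\end{abstract}

\maketitle

\section{Introduction}

The capital needed to cover a liability depends on what can be traded against it. Ob{\l}\'oj and Wiesel \cite{OW} studied how to estimate this capital directly from a time series. In a one-period market with $d$ assets, whose gross returns $r$ have an unknown law, the price of a claim $g$ is
\begin{equation}\label{eq:price}
\pi^{\P}:=\inf_{H\in\R^d}\rho\big(g-H\cdot(r-1)\big).
\end{equation}
If $\rho$ is the essential supremum, this is the superhedging price. If $\rho$ is a risk measure such as Expected Shortfall, it is the capital requirement after optimal hedging. The estimators in \cite{OW} replace $\P$ with the empirical measure of $N$ observations, or with a Wasserstein ball around it. They are shown to be consistent as $N\to\infty$ with $d$ fixed.

In practice $d$ is rarely small next to $N$. A year of daily data gives about $250$ returns, while one equity index may have $500$ constituents, each with its own options. When $N\le d$ the observed excess returns are typically linearly independent. Some portfolio then earns one unit on every past date, and the plugin estimate of every price is $-\infty$. Already when $d$ is a fixed fraction of $N$, the data do not determine a nearly optimal hedge, see Proposition \ref{prop:plugin}. Since \eqref{eq:price} is defined through such a hedge, it is natural to ask whether \emph{a claim can be priced from a history which is too short to hedge it}.

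We show that it can, and we find how short the history may be. The distribution of returns is nonparametric, the dependence between assets is not modelled and the payoff is only measurable. Our assumptions are stated in Section \ref{sec:setting}. Suppose first that second moments of portfolio returns are known up to a constant factor. If portfolio returns have exponential tails, then for every accuracy $\epsilon$ there is $\delta>0$ such that $O(d^{1-\delta})$ observations suffice, see Theorem \ref{thm:main}. No single $\delta$ works for all $\epsilon$, so consistent estimation is possible exactly when
\[
\limsup_{N\to\infty}\frac{\log d}{\log N}\le 1,
\]
see Theorem \ref{thm:sharp}. The exponential tails matter. For tails of order $\exp(-|x|^a)$ with $a<1$, the price can still be estimated when $d$ is an arbitrarily large multiple of $N$, but for risk measures this fails at $d=N\log^3N$, see Theorems \ref{thm:heavy} and \ref{thm:lower}. Without any knowledge of second moments, a fixed multiple of $d$ observations is enough and fewer than $d$ are not, see Theorem \ref{thm:unknown}.

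Our estimator follows gradient descent for the hedging problem under the \emph{true} measure. Once the loss is approximated by polynomials, every iterate has an unbiased estimator, built from independent estimators of the previous iterate. These estimators are useless as hedges, since their errors may be much longer than the vectors they estimate. However, the errors are spread evenly over all $d$ directions, so multilinear forms hardly see them. This property passes from one iterate to the next, and finally to the price. The constants involved are very large, and we do not propose the estimator for practical use.

Earlier work falls into two groups. The first describes what empirical optimisation does when $d$ is proportional to $N$: see \cite{CKM} for Expected Shortfall, \cite{EK} for the Markowitz problem, including a bias correction, and \cite{ML,YLTL} for convex losses with non-Gaussian data. The second, which is closer to this paper, estimates an optimal value when the optimiser is out of reach. Kong and Valiant \cite{KV} showed that the best least squares error can be estimated from $o(d)$ samples, and obtained a similar result for the Gaussian logistic model. Verzelen and Gassiat \cite{VG} showed that, with unknown covariance, this error cannot be estimated consistently once $d$ exceeds $N$ by a power of $N$. Lee et al.\ \cite{LKPMB} used polynomial approximation to estimate the optimal value of a bandit problem with linear mean rewards. These results rely on a linear equation for the unknown vector or on a correctly specified model. Neither is available for \eqref{eq:price}. We know of no earlier sublinear bound for a general convex loss without a model.

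Several of our tools are borrowed. Combining polynomial approximation with unbiased estimation, and matching moments for lower bounds, goes back to \cite{LNS}, see also \cite{CL}. Products of independent noisy copies are used to estimate gradients in \cite{CSS}. Our lower bounds use the hidden direction construction of \cite{DKS}.

Section \ref{sec:plugin} fixes the setting and shows what goes wrong with the plugin estimator. Section \ref{sec:est} constructs the new estimator and Section \ref{sec:lower} gives the lower bounds. Sections \ref{sec:unknown} and \ref{sec:multi} deal with unknown second moments and with several periods. Longer proofs are collected in Appendix \ref{app}.

\smallskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm and $\preceq$ for the order on symmetric matrices. The dimension $d=d_N$ may depend on $N$. The letter $Z$ denotes a standard Gaussian variable which is independent of the other variables in the same formula. Constants $C$ may change from line to line and never depend on $N$ or $d$.

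\section{The plugin estimator in a large market}\label{sec:plugin}

\subsection{Setting}\label{sec:setting}
For $u\in(0,1]$ let $\AV_u(Y)=\inf_{x\in\R}\{x+\E(Y-x)^+/u\}$. We fix $\rho$ of one of the following two types. All results cover both unless stated otherwise.
\begin{enumerate}
\item[(S)] $\rho(Y)=\operatorname{ess\,sup}Y$.
\item[(R)] $\rho$ has a Kusuoka representation \cite{Kus}
\[
\rho(Y)=\sup_{\mu\in\mathfrak M}\int\AV_u(Y)\,\mu(du),\qquad k:=\sup_{\mu\in\mathfrak M}\int\frac{\mu(du)}{u}<\infty,
\]
where $\mathfrak M\ne\{\delta_1\}$ is a non-empty set of probability measures on $(0,1]$.
\end{enumerate}
In both cases $\rho(Y)\ge\rho(\E[Y|\mathcal G])$ for every $\sigma$-field $\mathcal G$, which we refer to as Jensen's inequality. In case (R), $\rho$ is $k$-Lipschitz for the Wasserstein distance $\mathcal W^1$, and $\rho(Y)>\E Y$ unless $Y$ is constant.

We express excess returns as $X=A(r-1)$, where the invertible matrix $A$ is known to the statistician and represents her risk model. This does not change the price, so $\pi^\P=\inf_h\rho(g-h\cdot X)$. Traded options may be included among the assets, and we do not require returns to be non-negative. The data are independent copies $\omega_1,\dots,\omega_N$ of $\omega=(X,g)$, whose law is denoted by $\P$. Usually $g$ is a Borel function of $r$, but it may also depend on risks which are not traded.

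\begin{Ass}\label{ass}
Let $a\in(0,2]$ and $L\ge1$.
\begin{enumerate}[(i)]
\item $\|h\cdot X\|_p\le Lp^{1/a}|h|$ for all $h\in\R^d$ and $p\ge2$.
\item $\|g\|_2\le L$, and $\pi^\P=\rho(g-h\cdot X)$ for some $h$ with $|h|\le L$.
\item In case (S) only: for every $k\ge L$ there is a probability measure $\Q$ with $\E_\Q X=0$, $d\Q/d\P\le k$ and $\E_\Q g\ge\pi^\P-L/k$.
\end{enumerate}
We write $\PP_a(d,L)$ for the set of all such $\P$.
\end{Ass}

Condition (i) says that portfolio returns have tails of order at most $\exp(-c|x|^a)$. In case (R), the bound on the hedge in (ii) follows, after enlarging $L$, from the absence of good deals in the form $\rho(-h\cdot X)\ge c|h|$. A risk model which misjudges the second moment of each portfolio by a bounded factor only changes $L$. Condition (iii) is a uniform and approximate version of a condition on martingale densities in \cite[Section 3.2]{OW}. Some such condition is needed, because otherwise events of probability $o(1/N)$ can determine the superhedging price. Throughout, $L$ is fixed and large enough, in terms of $a$ and $\rho$, for the examples below to satisfy Assumption \ref{ass}.

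\begin{Defn}
The price is \emph{estimable} on classes $\PP_N$ if there are estimators $T_N$ such that $\sup_{\P\in\PP_N}\P^N(|T_N-\pi^\P|>\epsilon)\to0$ for every $\epsilon>0$.
\end{Defn}

\subsection{Inconsistency}
Let $\hat\pi_N$ be the plugin estimator, that is, the price under the empirical measure. The following consequences of standard Gaussian calculations show what has to be overcome. They are proved in Appendix \ref{app:plugin}.

\begin{Prop}\label{prop:plugin}
In case (R), suppose that $d\ge\alpha N$ for some $\alpha\in(0,1)$. There is $c>0$ such that the following hold.
\begin{enumerate}[(i)]
\item For some $\P_N\in\PP_2(d,L)$ we have $\hat\pi_N\le\pi^{\P_N}-c$ with probability tending to one.
\item For any hedges $\hat h_N$ computed from the data there are $\P_N\in\PP_2(d,L)$ such that, with probability tending to one, the risk of $g-\hat h_N\cdot X$ under $\P_N$ is at least $\pi^{\P_N}+c$.
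\end{enumerate}
\end{Prop}

\section{An improved estimator}\label{sec:est}

\subsection{Consistency}
The next two theorems are our main results.

\begin{Theorem}\label{thm:main}
Let $a\in[1,2]$ and $\epsilon>0$. There are $C=C(\epsilon,L,\rho)$ and estimators $T_N$ such that, for all $N$ and $d$,
\[
\sup_{\P\in\PP_a(d,L)}\P^N\big(|T_N-\pi^\P|>\epsilon\big)\le\frac CN\Big(1+\frac dN\Big)^C.
\]
\end{Theorem}

\begin{Theorem}\label{thm:sharp}
Let $a\in[1,2]$. The price is estimable on $\PP_a(d_N,L)$ if and only if $\limsup_N\log d_N/\log N\le1$.
\end{Theorem}

Sufficiency in Theorem \ref{thm:sharp} follows from Theorem \ref{thm:main} by letting $\epsilon$ tend to zero slowly. Necessity is Theorem \ref{thm:lower}(i) below.

\subsection{Construction of the estimator}
For $\lambda>0$ and a convex Lipschitz function $\ell:\R\to\R$ put
\[
F(h):=\E\,\ell(g-h\cdot X)+\frac\lambda2|h|^2,\qquad V(\ell):=\min_{h\in\R^d}F(h).
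\]
It is enough to estimate finitely many such values. This is the content of the following lemma, which is proved in Appendix \ref{app:est}.

\begin{Lem}\label{lem:reduce}
For every $\epsilon>0$ there are $\lambda>0$, convex functions $\ell_1,\dots,\ell_J\in C^2(\R)$ with bounded first and second derivatives, and a function $\Psi:\R^J\to\R$ which is $1$-Lipschitz for the maximum norm, such that
\[
\big|\pi^\P-\Psi(V(\ell_1),\dots,V(\ell_J))\big|\le\epsilon\quad\text{for all $d$ and all }\P\in\PP_a(d,L).
\]
\end{Lem}

Fix one of these losses and call it $\ell$. Let $\kappa=2^{1/a}L$, so that $\|h\cdot X\|_2\le\kappa|h|$, and let $\beta=\lambda+\kappa^2\sup\ell''$. Then $\lambda I\preceq\nabla^2F\preceq\beta I$. Hence $h\mapsto h-\nabla F(h)/\beta$ is a contraction with constant $\gamma:=1-\lambda/\beta$. Its fixed point is the minimiser $h^*$ of $F$, and $|h^*|\le\kappa\sup|\ell'|/\lambda$.

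We run $\tau$ steps of this iteration and then evaluate the loss. In doing so we replace the functions
\[
\phi_t(g,s):=\ell'(g-s)\quad(0\le t<\tau),\qquad\phi_\tau(g,s):=\ell(g-s)-\ell(g)
\]
with polynomials $p_t(\omega,s)=\sum_{j=0}^mc_{t,j}(\omega)s^j$, where $m\ge1$ and the coefficients are known measurable functions bounded by a constant $B$. This gives $h_0=0$ and
\begin{equation}\label{eq:gd}
\begin{split}
h_{t+1}&:=\gamma h_t+\beta^{-1}\E\big[p_t(\omega,h_t\cdot X)X\big],\qquad0\le t<\tau,\\
\bar V&:=\E\big[\ell(g)+p_\tau(\omega,h_\tau\cdot X)\big]+\frac\lambda2|h_\tau|^2.
\end{split}
\end{equation}
Let $\eta_t:=\|p_t(\omega,h_t\cdot X)-\phi_t(g,h_t\cdot X)\|_2$. Step $t$ differs from an exact gradient step by at most $\kappa\eta_t/\beta$. Therefore
\begin{equation}\label{eq:bias}
|h_t-h^*|\le\gamma^t|h^*|+\frac\kappa\lambda\max_{t'<t}\eta_{t'},\qquad
|\bar V-V(\ell)|\le\eta_\tau+\frac\beta2|h_\tau-h^*|^2.
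\end{equation}

To estimate $\bar V$, cut the sample into disjoint blocks of $n$ observations and set $\hat h_0=0$. Suppose that $\hat h_t$ has been defined. Compute $m+1$ independent copies $\hat h_t^{(0)},\dots,\hat h_t^{(m)}$ of it from disjoint sets of blocks, and put
\[
\hat p_t(\omega):=\sum_{j=0}^mc_{t,j}(\omega)\prod_{l=1}^j\big(\hat h_t^{(l)}\cdot X\big).
\]
With $i$ running through one further block, define
\begin{equation}\label{eq:est}
\begin{split}
\hat h_{t+1}&:=\gamma\hat h_t^{(0)}+\frac1{\beta n}\sum_i\hat p_t(\omega_i)X_i,\qquad 0\le t<\tau,\\
\hat V&:=\frac1n\sum_i\big(\ell(g_i)+\hat p_\tau(\omega_i)\big)+\frac\lambda2\,\hat h_\tau^{(0)}\cdot\hat h_\tau^{(1)}.
\end{split}
\end{equation}
At most $(m+2)^{\tau+1}$ blocks are used, so $n$ can be a fixed fraction of the sample size.

\begin{Lem}\label{lem:var}
Let $\P\in\PP_a(d,L)$ with $a\in(0,2]$. Then $\E\hat h_t=h_t$, $\E\hat V=\bar V$ and
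\[
|h_t|\le C,\qquad\Cov(\hat h_t)\preceq\frac Cn\Big(1+\frac dn\Big)^CI,\qquad\Var(\hat V)\le\frac Cn\Big(1+\frac dn\Big)^C,
\]
where $C$ depends only on $m,B,\tau,\ell,\lambda,a$ and $L$.
\end{Lem}

\begin{proof}
H\"older's inequality and Assumption \ref{ass}(i) give
\begin{equation}\label{eq:holder}
\Big\|\prod_l(y_l\cdot X)\Big\|_2\le C\prod_l|y_l|
\end{equation}
for any family of at most $m+1$ deterministic vectors $y_l$. By \eqref{eq:gd} this implies $|h_t|\le C$. Suppose inductively that $\E\hat h_t=h_t$ and $\Cov(\hat h_t)\preceq v_tI/n$, starting from $v_0=0$. Then $\E|\hat h_t|^2\le w_t:=1+|h_t|^2+dv_t/n$. Since the copies are independent, $\hat p_t(\omega)$ has mean $p_t(\omega,h_t\cdot X)$ for each fixed $\omega$. Thus $\E\hat h_{t+1}=h_{t+1}$.

Fix a unit vector $e$ and $j\le m$, and consider
\[
U=\frac1n\sum_ic_{t,j}(\omega_i)(e\cdot X_i)\prod_{l=1}^j\big(\hat h_t^{(l)}\cdot X_i\big).
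\]
By \eqref{eq:holder}, its variance given the copies is at most $Cn^{-1}\prod_l|\hat h_t^{(l)}|^2$, which has mean at most $Cw_t^m/n$. Its mean given the copies is a multilinear form in them. As a function of the $l$-th copy, this form is the inner product with a vector of length at most $C\prod_{l'\ne l}|\hat h_t^{(l')}|$, again by \eqref{eq:holder}. The Efron--Stein inequality therefore bounds its variance by $Cv_tw_t^m/n$. Summing over $j$, we may take $v_{t+1}=C(1+v_t)w_t^m$, which is bounded by a polynomial in $d/n$.

The same argument without the factor $e\cdot X_i$ applies to the average of $\hat p_\tau(\omega_i)$. The average of $\ell(g_i)$ has variance at most $C/n$. Finally, $\hat h_\tau^{(0)}\cdot\hat h_\tau^{(1)}$ has mean $|h_\tau|^2$ and variance at most $2v_\tau w_\tau/n$.
\end{proof}

It remains to choose the polynomials. We use the following form of Bernstein's theorem on weighted approximation, see \cite{Lub} for background.

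\begin{Lem}\label{lem:bern}
Let $b,\eta,\Lambda>0$. There is a finite set of polynomials such that every $\Lambda$-Lipschitz $\phi:\R\to\R$ with $|\phi(0)|\le\Lambda$ satisfies $|\phi(s)-p(s)|\le\eta e^{|s|/b}$ on $\R$ for some $p$ in this set.
\end{Lem}

\begin{proof}
Equip the continuous functions which are $o(e^{|s|/b})$ at infinity with the norm $\sup_se^{-|s|/b}|\phi(s)|$. The functions in the statement form a totally bounded set by the Arzel\`a--Ascoli theorem, so it suffices to show that polynomials are dense. A continuous linear functional which annihilates them is a signed measure with an exponential moment. Its Fourier transform is analytic in a strip and vanishes to infinite order at $0$, so the measure is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The classes decrease in $a$, so we may take $a=1$. By Lemma \ref{lem:reduce} and a union bound, it suffices to prove the stated inequality with $\hat V$ and $V(\ell)$ in place of $T_N$ and $\pi^\P$.

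By \eqref{eq:bias} we can fix $\tau$ and $\eta\le1$ such that $\max_t\eta_t\le\eta$ implies $|\bar V-V(\ell)|\le\epsilon/2$. Let $R=\kappa(2\sup|\ell'|+1)/\lambda$. By Assumption \ref{ass}(i) there is $b=b(L,R)$ such that $\E e^{2|h\cdot X|/b}\le4$ whenever $|h|\le R$. Apply Lemma \ref{lem:bern}, with tolerance $\eta/2$, to the functions $\phi_t(g,\cdot)$, and let $p_t(\omega,\cdot)$ be the first suitable polynomial in the resulting finite list. Its coefficients are measurable, and neither they nor its degree depend on $d$ or $\P$.

If $|h_t|\le R$, then $\eta_t\le\eta$. If $\eta_0,\dots,\eta_t\le\eta$, then $|h_{t+1}|\le R$ by \eqref{eq:bias}. Hence $\eta_t\le\eta$ for all $t$, and we conclude by Lemma \ref{lem:var} and Chebyshev's inequality. If $N$ is smaller than the number of blocks, the claim is trivial for large $C$.
\end{proof}

\subsection{Heavier tails}
For $a<1$ the weight in Lemma \ref{lem:bern} need not be integrable. We can still proceed if we first discard the observations on which a preliminary estimate of the hedge makes a large gain or loss. On the remaining ones, the true gain is controlled by the estimation error, and this error has asymptotically Gaussian tails. The details are in Appendix \ref{app:est}.

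\begin{Theorem}\label{thm:heavy}
Let $a\in(0,2]$. If $d_N=O(N)$, then the price is estimable on $\PP_a(d_N,L)$.
\end{Theorem}

\section{Lower bounds}\label{sec:lower}

\begin{Theorem}\label{thm:lower}
The price is not estimable on $\PP_a(d_N,L)$ in either of the following situations.
\begin{enumerate}[(i)]
\item $a\in(0,2]$ and, for some $\delta>0$, $d_N\ge N^{1+\delta}$ for infinitely many $N$.
\item $a\in(0,1)$, $\rho$ is of type (R) and $d_N\ge N\log^3N$ for infinitely many $N$.
\end{enumerate}
\end{Theorem}

The idea is to hide one useful asset among many useless ones. Let $\nu$ be the law of a pair $(g,s)$, which we regard as a market with a single excess return $s$. For a unit vector $v\in\R^d$, let $\P_{\nu,v}$ be the law of $(X,g)$, where
\[
X=sv+(I-vv^{\mathrm T})W
\]
and $W$ is an independent standard Gaussian vector. By Jensen's inequality, positions orthogonal to $v$ never reduce the risk. So $\P_{\nu,v}$ has the same price as $\nu$. Let $M_\nu$ be the law of the $N$ observations when $v$ is first drawn uniformly from the sphere. The next lemma says that $M_\nu$ reveals little beyond the low order conditional moments of $s$. We write $\He_j$ for the monic Hermite polynomials, so that $\E\,\He_j(Z)^2=j!$ and $\E\,\He_j(y+Z)=y^j$.

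\begin{Lem}\label{lem:hide}
Let $\nu_0,\nu_1$, which may depend on $N$, have the same law of $g$ and uniformly bounded eighth moments of $s$. Suppose that under $\nu_i$ the law of $s$ given $g$ has a density $f_i(g,\cdot)$ with respect to the law of $Z$, and that $\E f_i(g,Z)^2<\infty$. Put
\[
c_j:=\frac1{j!}\,\E\Big[\big(\E_{\nu_0}[\He_j(s)|g]-\E_{\nu_1}[\He_j(s)|g]\big)^2\Big].
\]
If $d\ge2N$, then, with $\theta=CN/d+d^{-1/4}$,
\[
\|M_{\nu_0}-M_{\nu_1}\|_{\mathrm{TV}}\le N\Big(\sum_{j\ge1}c_j\big(\theta^j+2e^{-\sqrt d/4}\big)\Big)^{1/2}+o(1).
\]
\end{Lem}

Theorem \ref{thm:lower} then follows from pairs of markets with matching moments and different prices. For $a<1$ one pair can match \emph{all} moments, which explains the change at $a=1$. Both proofs are in Appendix \ref{app:lower}.

\begin{Rem}
The lower bounds persist if $g$ has to be a known Borel function of the returns. Use $d-1$ assets as above and add one with excess return $\sigma(2+\tanh g)$, where $\sigma$ is an independent random sign. This return determines $g$, carries no further information and, by Jensen's inequality, does not change the price.
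\end{Rem}

\begin{Rem}
For $a<1$ we do not know where between $N$ and $N\log^3N$ estimability ends, nor whether Theorem \ref{thm:lower}(ii) holds in case (S).
\end{Rem}

\section{Estimation without a risk model}\label{sec:unknown}

Let $\mathfrak U_a(d,L)$ be the set of laws of $(r,g)$ for which $\Sigma=\E(r-1)(r-1)^{\mathrm T}$ is invertible and $(\Sigma^{-1/2}(r-1),g)$ satisfies Assumption \ref{ass}. The statistician now observes copies of $(r,g)$ and knows nothing about $\Sigma$. The examples behind Proposition \ref{prop:plugin} lie in this class, so the plugin estimator is still inconsistent at every fixed ratio $d/N>0$.

\begin{Theorem}\label{thm:unknown}
Let $a\in(0,2]$. There is $C_0=C_0(a,L)$ such that the price is estimable on $\mathfrak U_a(d_N,L)$ if $N\ge C_0d_N$ for all large $N$. It is not estimable if $N<d_N$ for infinitely many $N$.
\end{Theorem}

\begin{proof}
Let $\hat\Sigma$ be the empirical second moment matrix of $r-1$ on the first half of the sample. By \cite[Theorem 1.1]{Oli}, if the $L^4$ norm of every portfolio return is at most a fixed multiple of its $L^2$ norm, then $\hat\Sigma\succeq\Sigma/4$ with probability at least $1-2e^{-N/C_0}$ whenever $N\ge C_0d$, where $C_0$ depends only on that multiple. Let $H$ be an optimal hedge with $H^{\mathrm T}\Sigma H\le L^2$. By Chebyshev's inequality, $H^{\mathrm T}\hat\Sigma H\le4L^2$ with probability $1-O(1/N)$. On these two events, the choice $A=\hat\Sigma^{-1/2}$ makes the second half of the data a sample from an element of $\PP_a(d,2L)$. Now apply Theorem \ref{thm:heavy}.

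Conversely, fix two markets $\nu_0,\nu_1$ from the proof of Theorem \ref{thm:lower}(i), say with $K=1$. They have the same law of $g$, different prices and $1\le\|s\|_2\le3$. Let $r-1=(W,\ y\cdot W+\eta s)$, where $W$ is an independent standard Gaussian vector in $\R^{d-1}$, $y\in\R^{d-1}$ and $\eta>0$. These assets span the same portfolios as $(W,s)$. So the market lies in $\mathfrak U_a(d,L)$ and has the price of $\nu_i$. Draw $y$ from the standard Gaussian law. Given $(W_j,g_j,s_j)_{j\le N}$, the observed excess returns of the last asset are Gaussian with mean $(\eta s_j)_j$ and covariance $(W_j\cdot W_{j'})_{j,j'}$, which is a.s.\ invertible when $N<d$. As $\eta\to0$, the law of the data thus converges in total variation to a limit which is the same for $\nu_0$ and $\nu_1$. Choosing $\eta=\eta_N$ small enough proves the claim.
\end{proof}

\section{Multiperiod results}\label{sec:multi}

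Since no regularity of the payoff is required, the estimator can be fed with its own output. Let $\rho$ be of type (R), fix a horizon $T$ and let returns be i.i.d.\ over time. For a known Borel payoff $g_T:(\R^d)^T\to[-1,1]$, the price under dynamic hedging is the number $g_0$ given by
\[
g_t(x_1,\dots,x_t):=\inf_{h\in\R^d}\rho\big(g_{t+1}(x_1,\dots,x_t,X)-h\cdot X\big),\qquad t=T-1,\dots,0.
\]

\begin{Cor}
Suppose that either $a\ge1$ and $d\le N^{1+o(1)}$, or $d=O(N)$. Then $g_0$ can be estimated consistently from $N$ one-period returns, uniformly over such payoffs and over laws of $X$ which satisfy Assumption \ref{ass}(i) and $\rho(-h\cdot X)\ge|h|/L$ for all $h$.
\end{Cor}

\begin{proof}
If $|f|\le1$, then $\rho(f(X)-h\cdot X)\ge|h|/L-1$. So the one-period price of $f(X)$ lies in $[-1,1]$ and is attained with $|h|\le2L$. This price is $k$-Lipschitz in $f(X)\in L^1$. Split the sample into $T$ parts and set $\hat g_T=g_T$. Define $\hat g_t(x_1,\dots,x_t)$ by applying a consistent estimator for $\PP_a(d,2L)$ to the claim $\hat g_{t+1}(x_1,\dots,x_t,\cdot)$ on part $t+1$, and clipping the result to $[-1,1]$. This part is independent of $\hat g_{t+1}$. Averaging over the data and over an independent path, we get $\E|\hat g_t-g_t|\le o(1)+k\,\E|\hat g_{t+1}-g_{t+1}|$. The claim follows by backward induction.
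\end{proof}

\appendix
\section{Additional results and proofs}\label{app}

\subsection{Proofs for Section \ref{sec:plugin}}\label{app:plugin}

\begin{proof}[Proof of Proposition \ref{prop:plugin}]
Let $X$ be standard Gaussian and $g=v\cdot X+Z$. The risk of a hedge $h$ is $\rho(Z)(1+|h-v|^2)^{1/2}$, so the price is $\rho(Z)>0$. Assumption \ref{ass} holds when $|v|\le2$.

(i) Take $v=0$. If $d\ge N$, then $\hat\pi_N=-\infty$ a.s. Otherwise the least squares residuals of $g$ on $X$ form a rotation invariant vector in $\R^N$ whose squared length is $\chi^2_{N-d}$. Their empirical law is therefore within $o(1)$ of $\mathcal N(0,1-d/N)$ in $\mathcal W^1$, in probability. Hence $\hat\pi_N\le\sqrt{1-\alpha}\,\rho(Z)+o(1)$ in probability.

(ii) Draw $v$ from $\mathcal N(0,I/d)$, so that $|v|\le2$ with probability tending to one. The posterior law of $v$ is Gaussian with covariance $S=(dI+\sum_iX_iX_i^{\mathrm T})^{-1}\preceq I/d$. In probability,
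\[
\tr S\ge\frac{d^2}{d^2+\sum_i|X_i|^2}\ge\frac{\alpha}{1+\alpha}-o(1).
\]
Anderson's and Chebyshev's inequalities give $|\hat h_N-v|^2\ge\tr S-o(1)$ in probability. Averaging over the prior yields suitable deterministic vectors $v=v_N$.
\end{proof}

\subsection{Additional results and proofs for Section \ref{sec:est}}\label{app:est}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
In case (R) let $\tilde\rho=\rho$. In case (S) let $\tilde\rho=\AV_{1/k}$ with $k=L\max(2,2/\epsilon)$, which is of type (R). Take $\lambda=\epsilon/L^2$ and put
\[
\pi_\lambda:=\min_h\Big\{\tilde\rho(g-h\cdot X)+\frac\lambda2|h|^2\Big\}.
\]
Assumption \ref{ass}(ii) gives $\pi_\lambda\le\pi^\P+\epsilon/2$. Also $\pi_\lambda\ge\pi^\P-\epsilon/2$. This is trivial in case (R). In case (S) it follows from $\AV_{1/k}(g-h\cdot X)\ge\E_\Q g$, with $\Q$ from Assumption \ref{ass}(iii).

We may assume that the set $\mathfrak M$ representing $\tilde\rho$ is convex. For $\mu\in\mathfrak M$ and a bounded Borel function $x:(0,1]\to\R$, the function
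\[
\ell_{\mu,x}(y):=\int\Big(x(u)+\frac{(y-x(u))^+}u\Big)\mu(du)
\]
is convex and $k$-Lipschitz. For integrable $Y$ we have $\int\AV_u(Y)\mu(du)=\inf_x\E\,\ell_{\mu,x}(Y)$. Indeed, ``$\le$'' is clear. For ``$\ge$'', let $x(u)$ be the $(1-u)$-quantile of $Y$ clipped to $[-n,n]$, and use dominated convergence with the bound $\E|Y|/u$.

Comparison with $h=0$ shows that all minima over $h$ in this proof are attained in the ball $|h|\le2k\kappa/\lambda$. The function $\int\AV_u(g-h\cdot X)\mu(du)+\lambda|h|^2/2$ is convex and continuous in $h$ on this compact ball, and affine in $\mu$. The minimax theorem \cite{Fan} gives
\[
\pi_\lambda=\sup_{\mu\in\mathfrak M}\inf_xV(\ell_{\mu,x}).
\]
On the same ball $1+\E(g-h\cdot X)^2\le C_1$, with $C_1$ independent of $d$ and $\P$. By the Arzel\`a--Ascoli theorem and mollification, there are convex $k$-Lipschitz functions $\ell_1,\dots,\ell_J\in C^2(\R)$ with bounded second derivatives such that for each $(\mu,x)$ some index $j(\mu,x)$ satisfies
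\[
|\ell_{\mu,x}(y)-\ell_{\mu,x}(0)-\ell_{j(\mu,x)}(y)|\le\frac{\epsilon}{2C_1}(1+y^2),\qquad y\in\R.
\]
Put $\Psi(z)=\sup_\mu\inf_x\{\ell_{\mu,x}(0)+z_{j(\mu,x)}\}$. Then $|\Psi(V(\ell_1),\dots,V(\ell_J))-\pi_\lambda|\le\epsilon/2$. In particular $\Psi$ is finite at one point, so it is finite everywhere and $1$-Lipschitz.
\end{proof}

We turn to Theorem \ref{thm:heavy}. In the next lemma, limits are taken as $n\to\infty$ with $d=O(n)$. They are uniform over $\P\in\PP_a(d,L)$ and over coefficients $c_{t,j}$ bounded by $B$. Call a random vector \emph{light} if it can be written as $\xi+\varrho$, where $|\varrho|\to0$ in probability and, for some constant $C$ and all $y>0$,
\[
\P(|\xi|>C)\to0,\qquad\limsup_{n\to\infty}\sup_{|e|=1}\P\big(\sqrt n\,|e\cdot\xi|>y\big)\le Ce^{-y^2/C}.
\]
Finite sums of light vectors are light, and so are their images under deterministic matrices of bounded operator norm.

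\begin{Lem}\label{lem:light}
The error $\hat h_t-h_t$ is light for every $t\le\tau$.
\end{Lem}

\begin{proof}
We use induction, the case $t=0$ being trivial. Let $\Delta_l=\hat h_t^{(l)}-h_t$ and let $\E_\omega$ denote integration over $\omega$ only. By \eqref{eq:gd} and \eqref{eq:est},
\[
\hat h_{t+1}-h_{t+1}=\gamma\Delta_0+\beta^{-1}\E_\omega\big[(\hat p_t(\omega)-p_t(\omega,h_t\cdot X))X\big]+\beta^{-1}\zeta,
\]
where $\zeta=n^{-1}\sum_iY_i$ and $Y_i=\hat p_t(\omega_i)X_i-\E_\omega[\hat p_t(\omega)X]$. The first term is light.

Expanding the products, the second term is a finite sum of vectors
\[
\E_\omega\Big[c(\omega)X\prod_{l\in\mathcal I}(\Delta_l\cdot X)\Big],\qquad\emptyset\ne\mathcal I\subseteq\{1,\dots,m\},
\]
where $c$ is a deterministic function with bounded moments of every order. If $|\mathcal I|=1$, this is the image of some $\Delta_l$ under a bounded deterministic matrix, so it is light. If $q=|\mathcal I|\ge2$, its mean squared length equals
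\[
\E\big[c(\omega)c(\omega')(X\cdot X')(X^{\mathrm T}\Gamma X')^q\big],\qquad\Gamma=\Cov(\hat h_t),
\]
where $\omega'$ is an independent copy of $\omega$. Assumption \ref{ass}(i) gives $\|X^{\mathrm T}DX'\|_p\le C_p\sqrt d\,\|D\|_{\mathrm{op}}$ for every matrix $D$, and $\|\Gamma\|_{\mathrm{op}}\le C/n$ by Lemma \ref{lem:var}. So the last display is $O(d^{(q+1)/2}n^{-q})=o(1)$, and this term can be put into $\varrho$.

Finally, with probability tending to one all copies $\hat h_t^{(l)}$ have length at most a constant. Condition on such copies. The $Y_i$ are then i.i.d.\ and centred, and $\|e\cdot Y_i\|_4\le C$ for unit vectors $e$. Hence $\E|\zeta|^2\le Cd/n$ and
\[
\Var|\zeta|^2\le\frac{\E|Y_1|^4}{n^3}+\frac{2\,\E(Y_1\cdot Y_2)^2}{n^2}\le C\Big(\frac{d^2}{n^3}+\frac d{n^2}\Big)\to0.
\]
By Lyapunov's central limit theorem, $\sqrt n\,e\cdot\zeta$ is asymptotically centred Gaussian with bounded variance, uniformly in $e$. Thus $\zeta$ is light.
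\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
By Lemma \ref{lem:reduce} and a diagonal argument, it suffices to estimate $V(\ell)$ within $\epsilon$ with probability at least $1-\epsilon-o(1)$, for fixed $\ell,\lambda$ and $\epsilon$. By \eqref{eq:bias} we can fix $\tau$, and then $\eta\le\epsilon/(\tau+1)$, such that $\max_t\eta_t\le\sqrt\eta$ implies $|\bar V-V(\ell)|\le\epsilon/2$.

Split the sample into equal parts numbered $0,\dots,\tau+1$. We construct $p_t$ from parts $0,\dots,t$, with deterministic bounds on its degree and coefficients, so that
\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}\sup_{\P}\E\,\eta_t^2\le\eta^2.
\end{equation}
By Markov's inequality, $\max_t\eta_t\le\sqrt\eta$ then has probability at least $1-\epsilon-o(1)$. Computing $\hat V$ from the last part and applying Lemma \ref{lem:var} conditionally on the others will finish the proof.

Suppose that $p_0,\dots,p_{t-1}$ have been chosen, and condition on parts $0,\dots,t-1$. This fixes $h_t$, and all bounds below are uniform in the conditioning. Use part $t$ to compute a single copy $\tilde h$ of $\hat h_t$, with blocks whose size is a fixed fraction of $N$. For a constant $D$ let
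\[
G:=\big\{\omega:\ |X|\le D\sqrt d,\ |\tilde h\cdot X|\le D\big\}.
\]
In what follows we average over $\tilde h$ and an independent $\omega$. Lemma \ref{lem:var} gives $|h_t|\le C$ and $\E|\tilde h|^2\le C$. Hence $\P(\omega\notin G)\le C/D^2$, and by the Cauchy--Schwarz inequality we can fix $D$ such that
\[
\E\big[\phi_t(g,h_t\cdot X)^2;\ \omega\notin G\big]\le\eta^2/2.
\]
Put $S=|h_t\cdot X|1_G$. On $G$ we have $S\le D+|(\tilde h-h_t)\cdot X|$ and $|X|=O(\sqrt N)$. So Lemma \ref{lem:light} gives $\limsup_N\P(S>D+1+y)\le Ce^{-y^2/C}$ for all $y>0$. Consequently there is a constant $C_1$ such that
\[
\limsup_{N\to\infty}\E[e^{2S};\ S\le U]\le C_1\quad\text{for every }U<\infty.
\]
Apply Lemma \ref{lem:bern} with $b=1$ and tolerance $\eta/\sqrt{2C_1}$. For $\omega\in G$, let $p_t(\omega,\cdot)$ be the first polynomial in the list which approximates $\phi_t(g,\cdot)$. For $\omega\notin G$ put $p_t=0$.

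The event $\{\omega\in G,\ S\le U\}$ contributes at most $\eta^2/2+o(1)$ to $\E\,\eta_t^2$. The event $\{S>U\}$ contributes at most $C/U$, because the list of polynomials is fixed and all moments of $h_t\cdot X$ are bounded. Letting $N\to\infty$ and then $U\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Additional results and proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Change the law of the observations from $\nu_0$ to $\nu_1$ one at a time, and consider one such step. We reveal the values $s_i=v\cdot X_i$ of the other $N-1$ observations, which can only increase the total variation distance. Let $\mathbf s$ be the vector of these values.

The other observations, together with $\mathbf s$, determine the projection $\bar v$ of $v$ onto the span of their returns. By rotation invariance, the conditional law of $v$ is that of $\bar v+(1-|\bar v|^2)^{1/2}w$, where $w$ is uniform on the unit sphere of the orthogonal complement of this span. The complement has dimension $d-N+1\ge d/2$.

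The Gram matrix of the other returns is $\mathbf s\mathbf s^{\mathrm T}+G$, where $G$ is a standard Wishart matrix with $d-1$ degrees of freedom which is independent of $\mathbf s$. Hence $|\bar v|^2\le\mathbf s^{\mathrm T}G^{-1}\mathbf s$, and the right-hand side has the law of $|\mathbf s|^2/\chi^2_{d-N+1}$. The bound on eighth moments gives $|\mathbf s|^2\le CN$ with probability $1-O(N^{-2})$. So $|\bar v|^2\le CN/d$ outside an event of probability $O(N^{-2})$. These events contribute $o(1)$ over all $N$ steps.

Condition on the other observations and on $\mathbf s$, outside this event, and let $v,v'$ be independent draws from the conditional law. By concentration on the sphere, $|v\cdot v'|\le\theta$ with probability at least $1-2e^{-\sqrt d/4}$. Under $\nu_i$, the remaining observation has density $\E_vf_i(g,v\cdot x)$ with respect to the product of the standard Gaussian law and the law of $g$. Put $f=f_0-f_1$. For a standard Gaussian vector $W$ we have $\E[\He_j(v\cdot W)\He_{j'}(v'\cdot W)]=j!\,(v\cdot v')^j1_{j=j'}$. So the squared $L^2$ distance between the two densities is
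\[
\E\big[f(g,v\cdot W)f(g,v'\cdot W)\big]=\sum_{j\ge1}c_j\,\E(v\cdot v')^j\le\sum_{j\ge1}c_j\big(\theta^j+2e^{-\sqrt d/4}\big).
\]
The $L^2$ distance dominates the total variation distance, and we sum over the $N$ steps.
\end{proof}

\begin{Lem}\label{lem:match}
Let $\rho$ be of type (R). For every integer $K\ge1$ there are bounded symmetric random variables $\xi_0,\xi_1$ with the same moments up to order $K$ and $\rho(Z+\xi_0)\ne\rho(Z+\xi_1)$. For every $b\in(0,1)$ the same holds with $K=\infty$ if boundedness is replaced with $\P(|\xi_i|>y)\le Ce^{-y^b}$.
\end{Lem}

\begin{proof}
Take a smooth even function $\chi$ with integral one whose moments of orders $1,\dots,K$ vanish. For finite $K$ it can have compact support. For $K=\infty$, fix $b'\in(b,1)$ and let $\chi$ be the inverse Fourier transform of an even, compactly supported function of Gevrey class $1/b'$ which equals one near the origin. Such functions exist, see \cite[Section 1.4]{Hor}. Integration by parts shows that $\chi$ and $\chi''$ are $O(e^{-c|y|^{b'}})$.

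Let $\sigma$ be a random sign. Fix $z$ with $z\rho(\sigma)>\rho(Z)$, so that $\rho(Z+z\sigma)>\rho(Z)$ by Jensen's inequality. Put $\chi_t(y)=\chi(y/t)/t$ and
\[
\psi(y)=\chi_t(y)-\tfrac12\big(\chi_t(y-z)+\chi_t(y+z)\big).
\]
Up to order $K$, the moments of $\psi$ are those of $\delta_0-\frac12(\delta_z+\delta_{-z})$. Hence the symmetric positive measures
\[
\delta_0+\psi^-(y)\,dy\qquad\text{and}\qquad\tfrac12(\delta_z+\delta_{-z})+\psi^+(y)\,dy
\]
have the same mass and the same moments up to order $K$. Normalise them to obtain the laws of $\xi_0$ and $\xi_1$, which have the required tails. By Taylor's formula, $\int|\psi|=O(t^{-2})$ and $\int|y\psi(y)|\,dy=O(t^{-1})$. So $\xi_0\to0$ and $\xi_1\to z\sigma$ in $\mathcal W^1$ as $t\to\infty$, and any large $t$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We work along the given subsequence, on which $d\ge2N$ eventually. In each case we find two fixed markets $\nu_0,\nu_1$ with different prices such that all $\P_{\nu_i,v}$ lie in $\PP_a(d,L)$ and $\|M_{\nu_0}-M_{\nu_1}\|_{\mathrm{TV}}\to0$. This suffices, as a uniformly consistent estimator would tell the two mixtures apart. Note that $\|h\cdot X\|_p\le(\|s\|_p+\sqrt p)|h|$ under $\P_{\nu,v}$.

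For (i), fix $K$ with $K\min(\delta,1/4)>2$. If the conditional moments of $s$ given $g$ agree up to order $K$, then $c_j=0$ for $j\le K$. Since $\sum_jc_j<\infty$ and $N^2\theta^K\to0$, Lemma \ref{lem:hide} gives the required convergence. It remains to find such markets, with $L$ independent of $K$.

\emph{Part (i), case (S).} Let $g$ be uniform on $\{0,1\}$. Given $g=0$, let $s$ be uniform on $[-2,-1]$. Given $g=1$, let $s$ have density $1+q_z$ on $[z,2]$, where $q_z$ is the polynomial of degree at most $K$ determined by
\[
\int_z^2s^jq_z(s)\,ds=\int_1^zs^j\,ds,\qquad0\le j\le K.
\]
As $z\downarrow1$ we have $q_z\to0$. Take $z=1$ for $\nu_0$, and for $\nu_1$ take some $z\in(1,3/2)$ with $|q_z|\le1/2$ on $[1,2]$. The first $K$ conditional moments then agree.

The capital $2/(2+z)$ and the position $1/(2+z)$ superhedge $g$. For $k\ge8$ let $u=4/k$. Consider the mixture of the uniform laws on $[-2,-2+u]$ and $[z,z+u]$ under which $s$ has mean zero, and leave the law of $W$ unchanged. This martingale measure has density at most $k$ and gives $g$ the expectation $(2-u/2)/(2+z)$. So the price is $2/(2+z)$, which differs between the two markets, and Assumption \ref{ass} holds with $a=2$ and $L=8$.

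\emph{Part (i), case (R).} Take bounded $\xi_0,\xi_1$ from Lemma \ref{lem:match} and put $Y_i=Z+\xi_i$. Under $\nu_i$ let $g$ be an independent random sign and $s=g+Y_i/M$, for a large constant $M$. The position $h=1$ has risk $\rho(Y_i)/M$. By Jensen's inequality and symmetry,
\[
\rho(g-hs)\ge\max\big\{|1-h|\,\rho(g),\ |h|\,\rho(Y_i)/M\big\}.
\]
Thus an optimal position exists and is $1+O(1/M)$, and $M$ times the price tends to $\rho(Y_i)$ as $M\to\infty$. Fix $M\ge1$ so large that $|\xi_i|\le M$, the optimal positions are at most $2$ in modulus and the two prices differ. Then Assumption \ref{ass} holds with $a=2$ and $L=4$. Given $g$, the law of $s$ is a mixture of Gaussian laws with bounded means and variance $M^{-2}\le1$, so its density is square integrable as Lemma \ref{lem:hide} requires.

\emph{Part (ii).} Fix $b\in(\max(a,3/4),1)$ and take $\xi_0,\xi_1$ from Lemma \ref{lem:match} with $K=\infty$. Let $g$ be a random sign and $s=Mg+Z+\xi_i$. This is $M$ times the return used in the previous case. So for a large fixed $M$ the two prices differ, and Assumption \ref{ass} holds with $L$ depending only on $a$ and $\rho$.

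Let $S=(\log N)^{4/3}$, so that $e^{-S^b}$ decays faster than any power of $N$. Replacing $\xi_i$ with $\bar\xi_i=\xi_i1_{|\xi_i|\le S}$ changes $M_{\nu_i}$ by $o(1)$ in total variation. We apply Lemma \ref{lem:hide} to the truncated markets, for which
\[
\E_{\nu_i}[\He_j(s)|g]=\E\big[(Mg+\bar\xi_i)^j\,\big|\,g\big].
\]
This gives $j!\,c_j\le(CS)^{2j}$ for all $j\ge1$. For $j\le\log N$ we use that the moments agree before truncation. Since $\|\xi_i\|_{2j}\le Cj^{1/b}\le CS$, the Cauchy--Schwarz inequality yields $j!\,c_j\le(CS)^{2j}e^{-S^b}$. Finally $S^2\theta\to0$, because $d\ge N\log^3N$. For large $N$ we therefore have
\[
\sum_{j\ge1}c_j\big(\theta^j+2e^{-\sqrt d/4}\big)\le e^{1-S^b}+\sum_{j>\log N}\frac1{j!}+2e^{C^2S^2-\sqrt d/4}=o(N^{-2}),
\]
and Lemma \ref{lem:hide} completes the proof.
\end{proof}

\end{document}
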